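# Private Offline Reinforcement Learning Costs a Fixed Number of Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private offline reinforcement learning (RL) algorithms are usually designed one at a time. Their guarantees carry an extra term of order $1/(n\epsilon)$, the equivalent of discarding about $\sqrt n$ of the $n$ trajectories. We show that in a tabular Markov decision process (MDP), all algorithms can be privatized at once by discarding a number of trajectories that does not grow with $n$. Our mechanism re-splices the logged trajectories at shared states and deletes a few. It is $(\epsilon,\delta)$-differentially private on every input. Up to an exponentially small failure probability, its output is an exact i.i.d. sample from the true process. We also determine the asymptotically optimal number of deletions exactly, for every MDP and behavior policy. Its order is $\Lambda\log(1/\delta)/\epsilon^2$, where $\Lambda$ is an explicit coverage parameter. Two variants handle arbitrarily rare transitions.

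## 1 Introduction

In offline RL, a policy is learned from trajectories that have already been logged. In medicine, each trajectory is the treatment history of one patient, and differential privacy (DP) limits what the result can reveal about that patient. A hospital rarely analyzes such data only once. It compares learning algorithms, tunes them, evaluates policies and reports confidence intervals.

Qiao and Wang (2022) gave the first private offline policy learning algorithms with provable guarantees. Their tabular algorithm DP-APVI adds $\widetilde O(SH^{5/2}/(n\bar d_m\epsilon))$ to the $n^{-1/2}$ bound of its non-private counterpart. Here $S$ is the number of states, $H$ is the horizon and $\bar d_m$ is the least positive state-action occupancy. They argued that the order $1/(n\epsilon)$ of this lower order term is optimal.

We ask the question behind their result: *how many patients' records does privacy cost, if every analysis is to remain as good as before?*

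**Our contributions.**

- We design DP-Replay, which turns $n$ trajectories into at least $n-K$ private trajectories that are i.i.d. from the true law (Theorem 3.1). The number $K=O(\Lambda\log(H/\delta)/\epsilon^2)$ does not depend on $n$. Every algorithm keeps its entire output distribution at the reduced sample size. In particular, an $n^{-1/2}$ bound grows by only $O(n^{-3/2})$.
- We identify the least possible number of deletions as an explicit integer, and show that re-splicing attains it (Theorem 5.1). We also prove a finite-sample lower bound (Theorem 5.2), and show that the $n^{-3/2}$ cost is necessary for policy learning itself (Proposition 5.3).
- Rare transitions make $\Lambda$ large. We remove this dependence by sampling from a nearby MDP. The number of deletions then depends on $\bar d_m$ instead (Theorem 4.1), or on no minimum probability at all (Theorem 4.2).

**Related work.** Private deep offline RL and synthetic RL datasets are studied by Rio et al. (2024) and in PrivORL (2025). Gupta et al. (2026) privately estimate the transition matrix of a Markov chain. These works do not reproduce the joint law of a sample.

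That goal belongs to private sampling (Raskhodnikova et al., 2021). For arbitrary distributions on $J$ points, Cheu and Nayak (2024) produce $m$ samples with joint error $\alpha$ from $O(mJ\log(1/\delta)/(\alpha\epsilon^2))$ inputs. For trajectories, $J$ is exponential in $H$. Zare Moayedi et al. (2026) obtain optimal bounds for Gaussian multi-sampling. Smith (2011) and Awan and Cai (2020) preserve first-order asymptotic efficiency. Linder et al. (2025) and Steinke and Steinke (2025) privatize a real-valued black-box statistic at an additive sample cost, preserving its accuracy guarantee with a larger failure probability.

**A remark on technical novelty.** The two operations in our mechanism are known separately. Resampling a Markov chain given its transition counts rests on Whittle (1955) and Diaconis and Freedman (1980). It is related to data swapping (Dalenius and Reiss, 1982) and to replay evaluators in RL (Mandel et al., 2016). Random deletion is private when every record has many duplicates (Chaudhuri and Mishra, 2006; Li et al., 2012), which is essentially the one-step case of our mechanism. Long trajectories, however, usually have no duplicates.

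To our knowledge, two arguments are new. The first shows that deletion *after re-splicing* is private, with tight dependence on the instance. The second shows that every exact mechanism must, in the limit, delete the same random counts as ours. Measuring cost in lost samples follows Hodges and Lehmann (1970).

## 2 Problem Setup

**Markov Decision Process.** The MDP $M$ has $S$ states, $A$ actions, horizon $H$, initial distribution $d_1$, kernels $P_h$ and known rewards $r_h\in[0,1]$. A Markov policy $\pi$ has value $J^\pi$ and occupancies $d^\pi_h(s,a)$. The optimal value is $J^\star$.

**Offline setting.** The dataset $\mathcal D=(X_1,\dots,X_n)$ consists of independent trajectories $(s_1,a_1,\dots,s_H,a_H)$ of an unknown Markov policy $\mu$. We call their law $\mathbf P$ the *instance*.

**Trajectories as paths.** A trajectory is a path of $2H$ edges,
$$o\to(1,s_1)\to(1,s_1,a_1)\to(2,s_2)\to\cdots\to(H,s_H,a_H),$$
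in a layered graph with root $o$ and at most $2HS^2A$ edges. We identify a path $\tau$ with its edge indicator vector. Let $v(e)$ be the tail of edge $e$. For edge weights $w$, let $w_v$ be the total weight leaving node $v$.

The count vector $x=\sum_iX_i$ and the mean $p=\mathbb EX_1$ are *flows*: inflow equals outflow at every internal node. The Markov property reads
$$\mathbf P(\tau)=\prod_{e\in\tau}p_e/p_{v(e)}.\tag{1}$$
A *return* is a function $R(\tau)=\langle u,\tau\rangle$, where $u$ assigns a real reward to each edge.

### 2.1 Coverage in offline RL

For nonnegative edge weights $w$ whose support contains a path, define
$$\Lambda(w)=\frac1{w_o}+\max_{\tau\subseteq\operatorname{supp}w}\ \sum_{e\in\tau}\Big(\frac1{w_e}-\frac1{w_{v(e)}}\Big).$$
The *leverage* of the instance is $\Lambda=\Lambda(p)$. Let $p_{\min}$ be the least positive $p_e$. Lemma D.1 gives
$$\frac1{p_{\min}}\le\Lambda=\max_{R}\ \max_{\tau:\,\mathbf P(\tau)>0}\frac{R(\tau)^2}{\mathbb E R^2}\le\frac{2H}{p_{\min}},$$
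where $R$ ranges over returns with $\mathbb ER^2>0$.

Let $D$ be the number of free parameters, namely the number of edges minus the number of non-terminal nodes in the support. An instance is *balanced* if $S,H\ge2$ and $d_1$, $\mu_h$ and $P_h$ are within a constant factor of uniform. In that case $\Lambda\asymp D\asymp HS^2A$.

### 2.2 Differential Privacy in offline RL

Write $\nu\approx_{\epsilon,\delta}\nu'$ if $\nu(F)\le e^\epsilon\nu'(F)+\delta$ and $\nu'(F)\le e^\epsilon\nu(F)+\delta$ for all events $F$. Two datasets are *neighbors* if they differ in one trajectory. A mechanism is $(\epsilon,\delta)$-DP if its output laws on all neighbors satisfy this relation. No distributional assumption enters any privacy guarantee below.

Unless stated otherwise, $0<\epsilon\le1$ and $0<\beta\le\delta\le1/2$, where $\beta$ is a failure probability. We set $\iota=\log(2H/\delta)$ and $\iota'=\log(2HSA/\beta)$. The symbols $C,C_i$ denote large universal constants, and $c$ denotes a small one.

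## 3 Results under tabular MDP: DP-Replay (Algorithm 1)

**The replay.** Given a nonnegative integer flow $x$, place at each node a stack containing $x_e$ copies of each outgoing edge $e$. Shuffle the stacks independently. Then send $m\le x_o$ walkers from the root, one after another. At each node, a walker removes the top edge and follows it. Let $\mathrm{Replay}(x,m)$ be the resulting list of paths.

> **Algorithm 1: DP-Replay.** Set $\sigma=C_1\sqrt{H\iota}/\epsilon$ and $E=C_2\sigma\sqrt{\iota'}$.
>
> 1. Add independent $\mathcal N(0,\sigma^2)$ noise to every edge count. Let $\mathcal G$ be the set of edges whose noisy count exceeds $E$. Abort if $\mathcal G$ contains no full path.
> 2. Replace each trajectory that leaves $\mathcal G$ by the lexicographically first path in $\mathcal G$. Let $x$ be the new count vector.
> 3. Draw $\tilde x_e=x_e+\mathcal N(0,\sigma^2)$ independently for $e\in\mathcal G$. Abort if some $\tilde x_e<4E$.
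> 4. Set $k=\lceil C_3\,n\Lambda(\tilde x)\iota/\epsilon^2\rceil$. Abort if $k\ge n$.
> 5. Output $\mathrm{Replay}(x,n-k)$.

**Algorithmic design.** Lines 1–4 privately certify that the edges in use are common, in the manner of propose-test-release (Dwork and Lei, 2009). The replay itself uses counts without noise. Its privacy comes from the $k$ trajectories left in the stacks. Computing $\Lambda(\tilde x)$ is a longest-path problem in a layered graph, so the running time is $O(nH+HS^2A)$.

**Theorem 3.1.** *DP-Replay is $(\epsilon,\delta)$-DP. Furthermore, let $K=\lceil C\Lambda\iota/\epsilon^2\rceil$ and suppose that*
$$n>K,\qquad np_{\min}\ge C\big(\sqrt{H\iota\iota'}/\epsilon+\iota'\big).$$
*If $\mathcal D\sim\mathbf P^n$, the output can be coupled with $(Z_1,\dots,Z_n)\sim\mathbf P^n$ so that, with probability at least $1-\beta$, it equals $(Z_1,\dots,Z_{n-k})$ with $k\le K$.*

The proof is in Appendix A. The number $K$ depends on neither $n$ nor $\beta$. For a fixed instance and large $n$, one may take $\beta=e^{-\Omega(n)}$.

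**Corollary 3.2.** *Under the same conditions, fix $m\le n-K$ and run any procedure on the first $m$ outputs (or on a fixed dataset if there are fewer). The result is $(\epsilon,\delta)$-DP. Its law is within $\beta$, in total variation, of the law of the same procedure on $m$ real trajectories.*

The procedure may consist of any number of adaptively chosen analyses. An analyst who does not know $K$ can use the whole output and take a union bound over its at most $K$ possible lengths.

For any class of tabular instances of fixed size and bounded leverage, let $\mathcal R_n$ and $\mathcal R_n^{\rm DP}$ be the non-private and private minimax expected suboptimalities. With $K$ computed from the bound on the leverage, the corollary gives
$$\mathcal R_n\le\mathcal R_n^{\rm DP}\le\mathcal R_{n-K}+He^{-\Omega(n)}.\tag{2}$$

**Comparison to DP-APVI.** Suppose an algorithm guarantees suboptimality $I/\sqrt m+I'/m$ from $m$ trajectories. The instance-dependent bound of Yin and Wang (2021) has this form. For $n\ge2K$, the private version guarantees
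$$\Big(\frac I{\sqrt n}+\frac{I'}n\Big)\Big(1+\frac{2K}n\Big),$$
with additional failure probability $\beta$. The leading constant is unchanged, and the extra term has order $n^{-3/2}$. The tradeoff is that DP-APVI requires no lower bound on transition probabilities and can apply at smaller $n$.

**Smaller datasets.** On balanced instances we may use a known bound $K=\widetilde\Theta(HS^2A/\epsilon^2)$. If $4\epsilon K\le n\le8K$, run DP-Replay on a random fraction $f=n/(8K)$ of the data with budget $\epsilon/(2f)$. This is private by Lemma D.3(d), and it keeps $\Omega(n^2/K)$ trajectories. Hence for all $n\ge4\epsilon K$ we obtain $m$ trajectories, exact up to error $\beta$, where
$$1/m\le1/n+O(K/n^2).\tag{3}$$
Apply to them the $\widetilde O(\sqrt{H^3SA/m})$ bound of Li et al. (2024). Privacy adds $\widetilde O(H^2S^{3/2}A/(n\epsilon))$, which is a factor $\sqrt{SH}$ below the corresponding term for DP-APVI.

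## 4 Results with rare transitions: Smoothed Replay (Algorithm 2)

Section 5 shows that exact sampling must pay for rare transitions. For policy learning, it suffices to sample from an MDP with the same optimal policies. We assume only a known bound $d\le\bar d_m$.

> **Algorithm 2: Smoothed Replay.** Set $\gamma=C_4(S+A)H\iota^2/(nd\epsilon^2)$ and $K'=\lceil C_5(\gamma Hn+\iota')/d\rceil$. Require $n\ge2K'$.
>
> 1. Add independent $\mathcal N(0,\sigma^2)$ noise to the count of each $(h,s,a)$, and keep those above $nd/4$. Keep the root and each state node with a kept action. Abort if a layer is empty. The stack of a kept node contains its logged edges into kept nodes.
> 2. Move $n-K'$ walkers one layer at a time. At each kept non-terminal node $v$, holding $y_v$ walkers:
>    - Abort if $y_v<nd/8$.
>    - If necessary, pad the stack to size $y_v$ with a fixed edge into a kept node. Shuffle it and assign its first $y_v$ entries to the walkers.
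>    - Independently with probability $\gamma$, send each walker to a uniform kept successor instead.
> 3. Output the paths and the kept nodes.

Restrict $M$ to the pairs with $d_h^\mu(s,a)>0$. Define $M^\gamma$ and $\mu^\gamma$ by mixing each of $d_1$, $P_h$ and $\mu_h$, with weight $\gamma$, with the uniform distribution on the covered states or actions. Give $M^\gamma$ the rewards $(1-\gamma)^{H-h}r_h$, and write $J_\gamma$ for its values.

**Theorem 4.1.** *Algorithm 2 is $(\epsilon,\delta)$-DP, and*
$$K'=O\Big(\frac{(S+A)H^2\iota^2}{d^2\epsilon^2}+\frac{\iota'}d\Big).$$
*If $\bar d_m\ge d$, its output is within $\beta$ in total variation of the covered nodes together with $n-K'$ i.i.d. trajectories of $\mu^\gamma$ in $M^\gamma$. These trajectories have occupancies at least $(1-\gamma)^{2H}d_h^\mu$. If $\mu$ covers an optimal policy of $M$, then every policy $\pi$ of $M^\gamma$ satisfies*
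$$J^\star-J^\pi\le(1-\gamma)^{-H}\big(J^\star_\gamma-J^\pi_\gamma\big).$$

Since $\gamma H=O(K'/n)$, a worst-case guarantee $b/\sqrt{m\bar d_m}$ becomes $(1+O(K'/n))\,b/\sqrt{n\bar d_m}$. For such guarantees, the cost is $\widetilde O(n^{-3/2})$ uniformly in the transition probabilities.

**Removing all lower bounds on probabilities.** A *$\zeta$-stopped version* $\mathbf P^\dagger$ of $\mathbf P$ stops a trajectory just before edge $e$ with some probability $\kappa_e$, where the overall stopping probability is at most $\zeta$. It is an instance of an MDP $M^\dagger$ with an added absorbing state and an added "quit" action, both worth zero. Any policy for $M^\dagger$ does at least as well in $M$ when quitting is replaced by an arbitrary action.

**Theorem 4.2.** *For $\zeta\in(0,1)$ there are $K''=O(H^2S^2A\,\iota'/(\zeta\epsilon^2))$ and an $(\epsilon,\delta)$-DP mechanism with the following property. For every instance and $n>K''$, the output is within $\beta$ in total variation of a mixture of laws $(\mathbf P^\dagger)^{n-K''}$, where each $\mathbf P^\dagger$ is $\zeta$-stopped.*

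*Moreover, suppose $d_h^\pi\le C^\star d^\mu_h$ for all $h$. Then each $M^\dagger$ has a policy that satisfies the same concentrability bound on the original pairs and has value at least $J^\pi-2H^2C^\star\zeta$.*

Take $\zeta=n^{-3/4}$. An algorithm that competes with all such policies up to $b/\sqrt m$ then has a private version with error $b/\sqrt n+\widetilde O(n^{-3/4})$. Both theorems are proved in Appendix B.

## 5 Tightness of our results

A mechanism with $n$ inputs is *$(m,\alpha)$-exact near $\mathbf P$* if it maps $\mathbf Q^n$ to within $\alpha$ of $\mathbf Q^m$, in total variation, for every instance $\mathbf Q$ with
$$e^{-2/n}\mathbf P\le\mathbf Q\le e^{2/n}\mathbf P.$$
Both the transitions and the behavior policy may vary in this neighborhood, and the mechanism may know $\mathbf P$. An integer $k$ is *achievable* if $(\epsilon,\delta)$-DP mechanisms can be $(n-k,n^{-\omega(1)})$-exact near $\mathbf P$ as $n\to\infty$. The least achievable $k$ is the *price of privacy* at $\mathbf P$.

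Let $N_k$ be the count vector of $k$ independent trajectories from $\mathbf P$. Define
$$\delta_k(\epsilon)=\min\big\{\delta':\ N_k-\tau\ \approx_{\epsilon,\delta'}\ N_k-\tau'\ \text{ for all }\tau,\tau'\in\operatorname{supp}\mathbf P\big\}.$$

**Theorem 5.1.**

1. *If $\delta_k(\epsilon)<\delta$, then $k$ is achievable. A single recalibration of DP-Replay, which does not know $\mathbf P$, achieves every such $k$ at every instance by truncating its output.*
2. *If $\delta_k(\epsilon)>\delta$, then $k$ is not achievable.*
3. *If $\epsilon\le1/12$, $\delta\le\epsilon/30$ and $\delta_k(\epsilon)\le\delta$, then*
$$k\ge\frac{(\Lambda-1)\log(\epsilon/(4\delta))}{128\,\epsilon^2}.$$

Thus, outside a countable set of values of $\delta$, the price equals
$$\min\{k:\delta_k(\epsilon)\le\delta\}.$$
Now suppose that $\mathbf P$ is not a point mass, so that $\Lambda\ge2$. For $\epsilon\le1/12$ and $\delta\le\min\{\epsilon^2/16,1/H\}$, Theorems 3.1 and 5.1 show that the price is
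$$\Theta\big(\Lambda\log(1/\delta)/\epsilon^2\big)$$
on every such instance, with universal constants. Also $\delta_k(\epsilon)>0$, because $N_k$ is bounded. The proof of part 2 allows $\delta=0$, so pure DP has no finite price.

The next bound applies at polynomial sample sizes. On balanced instances it matches (3) up to logarithmic factors.

**Theorem 5.2.** *Let $1\le m\le n$, $\delta\le1/(16n^2\Lambda)$ and $\alpha\le c/(n^6\Lambda^2)$. Every $(\epsilon,\delta)$-DP mechanism that is $(m,\alpha)$-exact near $\mathbf P$ satisfies*
$$n-m+2\ge\frac mn\cdot\frac D{64\epsilon^2}.$$

Both bounds concern very accurate reproduction of the sample. The dependence on $n$ and $\epsilon$ persists when only a good policy is required.

**Proposition 5.3.** *There is a class of instances with $S=A=H=2$ such that, for $\delta\le\epsilon\le1/12$ and all large $n$,*
$$\frac c{\epsilon^2n^{3/2}}\le\mathcal R_n^{\rm DP}-\mathcal R_n\le\frac{C\log(1/\delta)}{\epsilon^2n^{3/2}}.$$

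The proofs are in Appendix C.

## 6 Conclusion and future works

In tabular offline RL, one private release supports every analysis at the cost of a fixed number of trajectories, and re-splicing attains the least possible number. Our results assume a Markov behavior policy. They do not cover linear MDPs with large state spaces, where trajectories may never meet. We also do not know whether the costs in Theorems 4.1 and 4.2 are optimal, or how much a known behavior policy lowers the price.

## A Proof of Theorem 3.1

### A.1 Proof sketch

A full replay is uniform among datasets with the given counts, which yields exactness. Removing one trajectory changes the output probabilities by an explicit ratio. We bound the positive and negative $j$-th moments of this ratio by removing or adding $j$ copies of that trajectory.

### A.2 The law of the replay

Let $W(x)$ be the number of ordered datasets with count vector $x$, and let $\nu_x$ be the law of $\mathrm{Replay}(x,m)$. The following is the layered case of Whittle's formula.

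**Lemma A.1.** *Let $x$ be a nonnegative integer flow with $x_o=n\ge m$. Then $\mathrm{Replay}(x,n)$ is uniform among datasets with counts $x$. Every list $Z$ of $m$ paths with counts $y$ satisfies*
$$\nu_x(Z)=\frac{W(x-y)}{W(x)},\qquad\text{where}\quad W(x)=\frac{\prod_vx_v!}{\prod_ex_e!}.$$
*If $x$ is the count vector of $\mathcal D\sim\mathbf P^n$, then $\mathrm{Replay}(x,n)\sim\mathbf P^n$.*

*Proof.* A dataset orders each stack by trajectory index. Conversely, for any stack orders, flow conservation and induction over layers show that $n$ walkers use every entry exactly once. These two maps are inverse to each other, which proves uniformity and the formula for $W$. A prefix with counts $y$ has $W(x-y)$ completions. Finally, by (1), $\mathbf P^n$ is uniform conditionally on the counts. ∎

### A.3 Proof of the privacy guarantee

**Lemma A.2.** *Let $x$ be the count vector of $n$ trajectories, one of which is $\tau$. Let $m=n-k$, where $500\,n\Lambda(x)\iota/\epsilon^2\le k\le n$. Then $\nu_x\approx_{\epsilon,\delta}\nu_{x-\tau}$.*

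*Proof.* For an output with counts $y$, put $z=x-y$. Let $\bar z=(k/n)x$. For $e\in\tau$, write $s_e=z_{v(e)}-z_e$ and $\bar s_e=\bar z_{v(e)}-\bar z_e$. By Lemma D.1, $\Lambda(\bar z)\le\epsilon^2/(500\iota)$, and every positive $\bar z_e$ or $\bar s_e$ is at least $500\iota/\epsilon^2$.

**Step 1: a good event.** Let $G$ be the set of outputs with $z\ge0$ such that
$$z_e\ge\bar z_e/2\quad\text{and}\quad s_e\le2\bar s_e\qquad\text{for all }e\in\tau.$$
A full replay is exchangeable. Hence under $\nu_x$, the variables $z_e$ and $s_e$ are hypergeometric with means $\bar z_e$ and $\bar s_e$. Under $\nu_{x-\tau}$, the variables $z_e-1$ and $s_e$ are hypergeometric with means
$$\frac{(k-1)(x_e-1)}{n-1}\ge\frac34\bar z_e\qquad\text{and}\qquad\frac{(k-1)(x_{v(e)}-x_e)}{n-1}\le\bar s_e.$$
If $\bar s_e=0$, then $s_e=0$. Chernoff bounds hold for sampling without replacement (Hoeffding, 1963). Therefore both laws give $G^c$ probability at most $4He^{-500\iota/24}\le\delta/2$.

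**Step 2: the likelihood ratio.** Define $\Phi(w)=\prod_{e\in\tau}w_e/w_{v(e)}$. Lemma A.1 gives $W(w-\tau)/W(w)=\Phi(w)$ for integer flows $w\ge\tau$. Thus, on $G$,
$$L:=\frac{\nu_{x-\tau}}{\nu_x}=\frac{\Phi(z)}{\Phi(x)}.$$
Let $j=\lceil6\iota/\epsilon\rceil\le7\iota/\epsilon$. Then $j\le\bar z_e/4\le k$ for all $e\in\tau$. On $G$, for real $t\ge-j$,
$$\begin{aligned}
\frac{d}{dt}\log\Phi(z+t\tau)&=\sum_{e\in\tau}\frac{s_e}{(z_e+t)(z_e+t+s_e)}\\
&\le\sum_{e\in\tau}\frac{2\bar s_e}{(\bar z_e/4)(\bar z_e/4+2\bar s_e)}\le32\Lambda(\bar z)\le\frac\epsilon{2j}.
\end{aligned}\tag{4}$$
The same derivative formula shows that $\Phi(x+t\tau)$ is nondecreasing for $t\ge-j$.

**Step 3: moments.** Both $x-j\tau$ and $x+j\tau$ are nonnegative integer flows of at least $m$ paths. By (4) and monotonicity, on $G$,
$$\frac{\nu_{x-j\tau}}{\nu_x}=\prod_{i=0}^{j-1}\frac{\Phi(z-i\tau)}{\Phi(x-i\tau)}\ge L^je^{-j\epsilon/2},$$
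$$\frac{\nu_{x+j\tau}}{\nu_x}=\prod_{i=1}^{j}\frac{\Phi(x+i\tau)}{\Phi(z+i\tau)}\ge L^{-j}e^{-j\epsilon/2}.$$
Since $\nu_{x\pm j\tau}$ are probability laws, $\mathbb E_{\nu_x}[L^{\pm j}\mathbf 1_G]\le e^{j\epsilon/2}$. Markov's inequality gives
$$\nu_x(G,\,L<e^{-\epsilon})\le e^{-j\epsilon/2},$$
$$\nu_{x-\tau}(G,\,L>e^\epsilon)=\mathbb E_{\nu_x}[L\,\mathbf 1_{G,\,L>e^\epsilon}]\le e^{\epsilon-j\epsilon/2}.$$
Both bounds are at most $\delta/2$. Together with Step 1, this proves the lemma. ∎

We now prove that Algorithm 1 is private. Given $\mathcal G$, line 2 maps neighbors to equal or neighboring datasets. The counts in lines 1 and 3 have $\ell_2$ sensitivity $2\sqrt H$. By Lemma D.3(a) and (b), the pair $(\mathcal G,\tilde x)$ is $(\epsilon/2,\delta/4)$-DP. This pair determines $k$ and all aborts.

Fix neighbors whose counts after line 2 are $x$ and $x'=x-\tau+\tau'$. Under the first dataset, $\|\tilde x-x\|_\infty\le E$ except with probability $\beta/4\le\delta/4$. If this holds and there is no abort, then both $x$ and $x'$ lie between $\tilde x/2$ and $2\tilde x$. Hence $\Lambda(x),\Lambda(x')\le8\Lambda(\tilde x)$.

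For large $C_3$, Lemma A.2 applies to both vectors with parameters $(\epsilon/4,\delta/8)$. Since $x-\tau=x'-\tau'$, we obtain $\nu_x\approx_{\epsilon/2,\delta/2}\nu_{x'}$. Lemma D.2 now gives $(\epsilon,\delta)$-DP.

### A.4 Proof of the utility guarantee

By Gaussian and Chernoff tail bounds, with probability at least $1-\beta$, all noises are at most $E$ in absolute value and all original counts lie in $[np_e/2,2np_e]$. The sample size condition gives $np_{\min}\ge10E$.

On this event, $\mathcal G=\operatorname{supp}p$, nothing is replaced, and line 3 does not abort. Lemma D.1 gives $\Lambda(\tilde x)\le8\Lambda(x)\le64\Lambda/n$, so $k\le K<n$. The output is therefore a prefix of a full replay of the original data. That replay has law $\mathbf P^n$ by Lemma A.1. ∎

## B Proofs of Theorems 4.1 and 4.2

### B.1 Proof of the privacy guarantee in Theorem 4.1

Line 1 is $(\epsilon/4,\delta/8)$-DP. Condition on its output, and process the nodes in a fixed order within each layer. Earlier outputs determine $y_v$ and the abort decision at $v$.

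For neighbors that differ in $\tau$ and $\tau'$, the stacks differ only at the at most $4H$ non-terminal nodes of these two paths. At such a node, the padded stacks differ by at most one insertion, deletion or replacement. The two samples of size $y_v$ can be coupled to differ in at most one entry: if an extra entry is drawn from the larger stack, substitute a uniform undrawn entry.

Since $y_v-1\ge nd/16$, Lemma D.3(c) makes this step $(\epsilon_0,\delta_0)$-DP, with $\epsilon_0=\epsilon/(16\sqrt{H\iota})$ and $\delta_0=\delta/(16H)$. All other steps have identical conditional laws under the two datasets. By Lemma D.3(b) with $\delta'=\delta/4$, line 2 is $(\epsilon/2,\delta/2)$-DP. Composing it with line 1 proves privacy.

### B.2 Proof of the utility guarantee in Theorem 4.1

**An ideal run.** The condition $n\ge2K'$ implies $\gamma\le1/(4H)$, $nd>4E$ and $nd\ge C\iota'$. Thus line 1 keeps exactly the covered nodes, except with probability $\beta/4$.

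Consider an ideal run that uses the covered nodes and never aborts. In place of padding, it extends each shuffled stack with fresh draws from the true conditional law. Given the earlier logged layers and the earlier coins, the stacks of the current layer are independent i.i.d. sequences. The ideal output is therefore i.i.d. from $\mu^\gamma$ in $M^\gamma$.

Each path retains at least a fraction $(1-\gamma)^{2H}\ge1/2$ of its probability. This proves the occupancy claim. By a Chernoff bound, all $y_v\ge nd/8$ except with probability $\beta/4$.

**No stack runs out.** Let $y^0_v$ be the node counts obtained from the same shuffles when $\gamma=0$. Let $u_t=\sum_{v\text{ in layer }t}(y_v-y_v^0)_+$. Let $O_t$ be the number of walkers sent to a uniform successor from layer $t$.

Apart from $u_t$ additional stack entries and $O_t$ redirected walkers, the arrivals in the next layer form a sub-multiset of the arrivals when $\gamma=0$. Hence $u_{t+1}\le u_t+O_t$, and
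$$y_v\le y_v^0+\sum_tO_t.$$
Here $\sum_tO_t$ is binomial with mean at most $2\gamma Hn$. By Lemma A.1, $x_v-y_v^0$ is binomial with mean $K'p_v\ge K'd$. Except with probability $\beta/2$, Chernoff bounds give
$$\sum_tO_t\le K'd/2\le x_v-y_v^0$$
at all covered non-terminal nodes. Then $y_v\le x_v$, and the actual and ideal runs coincide.

**Transfer of suboptimality.** Restricting $M$ to covered pairs preserves $J^\star$, because $\mu$ covers an optimal policy. Let $Q^\star,V^\star$ be the optimal value functions of the restricted MDP.

We use the standard equivalence between restarts and discounting. The uniform part of a transition does not depend on $(s,a)$, so backward induction gives
$$Q^\star_{\gamma,h}=(1-\gamma)^{H-h}Q^\star_h+c_h$$
for constants $c_h$. The occupancy of $\pi$ in $M^\gamma$ is at least $(1-\gamma)^hd_h^\pi$. Apply the identity
$$J^\star-J^\pi=\sum_{h,s,a}d^\pi_h(s,a)\big(V_h^\star(s)-Q_h^\star(s,a)\big)$$
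in both MDPs. All terms are nonnegative, so $J_\gamma^\star-J_\gamma^\pi\ge(1-\gamma)^H(J^\star-J^\pi)$. ∎

### B.3 Proof of Theorem 4.2

**Choosing where to stop.** Put $t=\zeta/(6HS^2A)$. Reserve $2H$ batches of $n_0=\lceil C\iota'/(t\epsilon)\rceil$ trajectories, one for each layer of edges. We choose $\kappa$ layer by layer.

Given the earlier choices, let $a_e$ be the probability that a trajectory is unstopped and about to take $e$. Estimate $a_e$ on the fresh batch by averaging $\mathbf 1\{e\in\tau\}$ times the probability that $\tau$ has survived so far. Add Laplace noise of scale $2/(n_0\epsilon)$ to obtain $\hat a_e$. This release is $\epsilon$-DP. By Bernstein's inequality and the Laplace tail bound, except with probability $\beta/2$, every edge satisfies
$$|\hat a_e-a_e|\le(a_e+t)/4.$$

If $\hat a_e<2t$, set $\kappa_e=1$; then $a_e<3t$. Otherwise set $\kappa_e=t/\hat a_e$. In this case $0.7\hat a_e\le a_e\le1.5\hat a_e$, so the stopped mass lies in $[0.7t,1.5t]$ and the passing mass is at least $0.7t$. The total stopped mass is at most $3t\cdot2HS^2A=\zeta$.

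**Sampling.** Every edge in the support of $\mathbf P^\dagger$ has probability at least $0.7t$. For original edges this was just shown. The stopping edge of a node either receives mass from an edge with $\kappa_e<1$, or takes all the mass entering that node. Each edge after stopping carries the mass of at least one stopping edge.

Stop the remaining trajectories independently according to $\kappa$. Apply Corollary 3.2 to them, with $p_{\min}\ge t/2$, $\Lambda\le4H/t$ and failure probability $\beta/2$. This gives the stated $K''$. Each input trajectory enters only one private computation, so the mechanism is $(\epsilon,\delta)$-DP.

**The comparator.** Let $d_h^{\dagger}$ be the occupancies of $\mathbf P^\dagger$ on the original pairs. In $M^\dagger$, follow $\pi$, but quit just often enough to keep each occupancy at most $C^\star d^\dagger_h(s,a)$. Before quitting, that occupancy is at most $d_h^\pi\le C^\star d_h^\mu$. The probability of quitting at step $h$ is therefore at most
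$$C^\star\sum_{s,a}\big(d_h^\mu(s,a)-d_h^\dagger(s,a)\big)\le C^\star\zeta.$$
By concentrability, the environment stops this policy with total probability at most $C^\star\zeta$. The value lost is at most $H(H+1)C^\star\zeta\le2H^2C^\star\zeta$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1(1)

Run Algorithm 1 with $\sigma=\sqrt n$ and $E=n^{2/3}$. The noisy releases are then $(0,O(\sqrt{H/n}))$-DP, and some noise exceeds $E$ with probability $n^{-\omega(1)}$. Let $\xi_n\to0$ be the sum of these two error terms. Abort if $\xi_n\ge\delta$.

Replace line 4 as follows. Choose the least $\hat k\le n$ such that the replays of length $n-\hat k$ satisfy $\nu_x\approx_{\epsilon,\delta-\xi_n}\nu_{x'}$ for all neighbors inside $\mathcal G$ whose counts are within $2E$ of $\tilde x$. The value $\hat k=n$ always qualifies. Lemma D.2 gives privacy.

Now draw the data from an instance near $\mathbf P$. Except with probability $n^{-\omega(1)}$, we have $\mathcal G=\operatorname{supp}p$, there is no replacement or abort, and every count vector considered satisfies $x/n=p+O(n^{-1/3})$.

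Fix $k$, and let $z$ count the last $k$ paths of a full replay. By exchangeability, $z$ has the law of the counts of the first $k$ paths. This law converges to that of $N_k$ in total variation, uniformly over these $x$.

For neighbors, write $x=x^0+\tau$ and $x'=x^0+\tau'$. Given $z$, the first $n-k$ paths are uniform among lists with counts $x^0-(z-\tau)$. The two outputs are thus the same randomized function of $z-\tau$ and of $z'-\tau'$, respectively. They are $(\epsilon,\delta_k(\epsilon)+o(1))$-indistinguishable. If $\delta_k(\epsilon)<\delta$, then $\hat k\le k$ for large $n$, and Lemma A.1 gives exactness. ∎

### C.2 Exactness determines the joint moments

For the lower bounds, permute the inputs at random, and replace any output outside $(\operatorname{supp}\mathbf P)^m$ by a fixed list in that set. Both changes preserve privacy and exactness.

**Lemma C.1.** *Consider a mechanism that is $(m,\alpha)$-exact near $\mathbf P$, and a return with $|R|\le B$ on $\operatorname{supp}\mathbf P$. Let $Y$ be the total return of the output. Put $T=\sum_{i\le n}R(X_i)$ and $T_m=\sum_{i\le m}R(X_i)$. Under $\mathbf P^n$, for integers $a,b\ge0$,*
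$$\big|\mathbb E[T^aY^b]-\mathbb E[T^aT_m^b]\big|\le C(a)\,(nB)^{a+b}\alpha^{1/(a+1)},$$
*where $C(a)$ depends only on $a$.*

*Proof.* Rescale so that $nB=1$. The tilted law $\mathbf P_\theta\propto e^{\theta R}\mathbf P$ is proportional to a product of edge weights, so it is Markov and is an instance. For $0\le\theta\le1$ it lies within a factor $e^{\pm2/n}$ of $\mathbf P$. By exactness,
$$\big|\mathbb E[e^{\theta T}(Y^b-T_m^b)]\big|=\mathbb E[e^{\theta T}]\cdot\big|\mathbb E_{\mathbf P_\theta}[Y^b-T_m^b]\big|\le2e\alpha.$$
This settles $a=0$. For $a\ge1$ and $0<t\le1/a$, taking the $a$-th finite difference in $\theta$ gives
$$\Big|\mathbb E\Big[\Big(\frac{e^{tT}-1}t\Big)^a(Y^b-T_m^b)\Big]\Big|\le2e\alpha(2/t)^a.$$
Since $|T|\le1$, the first factor equals $T^a+O_a(t)$. Take $t=\alpha^{1/(a+1)}/a$, or let $t\to0$ if $\alpha=0$. ∎

### C.3 Proof of Theorem 5.1(2)

Suppose $k$ is achievable, and let $m=n-k$. Choose edge rewards $u$ that are linearly independent over $\mathbb Q$, and set $R=\langle u,\cdot\rangle$. Lemma C.1 and the binomial theorem give
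$$\mathbb E(T-Y)^j-\mathbb E(T-T_m)^j\to0\qquad\text{for every }j.$$
The variable $T-T_m$ has the fixed, bounded law of $\langle u,N_k\rangle$. By the method of moments, $T-Y$ converges weakly to that law.

The same holds conditionally on $X_1=\tau$, for each $\tau$ in the support. Indeed, for bounded continuous $f$, symmetry gives
$$\mathbb E\big[f(T-Y)\mathbf 1\{X_1=\tau\}\big]=\mathbb E\Big[f(T-Y)\cdot\frac1n\sum_i\mathbf 1\{X_i=\tau\}\Big],$$
and the empirical frequency converges to $\mathbf P(\tau)$ in $L^1$.

The statistic $V=\sum_{i\ge2}R(X_i)-Y$ uses only the output and the other trajectories. Its laws given $X_1=\tau$ and given $X_1=\tau'$ are therefore $(\epsilon,\delta)$-indistinguishable. Their weak limits are the laws of $\langle u,N_k-\tau\rangle$ and $\langle u,N_k-\tau'\rangle$.

The privacy inequality passes to the limit for continuous tests with values in $[0,1]$. Since the limits have finite support, it holds for all events. Finally, $\langle u,\cdot\rangle$ is injective on integer vectors, so $\delta_k(\epsilon)\le\delta$. ∎

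### C.4 Proof of Theorem 5.1(3)

Assume $\Lambda>1$. Take $\psi$ from Lemma D.1(c) and $\tau^*$ maximizing $\|\psi\|$. The return $R=\langle\psi(\tau^*),\psi(\cdot)\rangle$ has mean zero and variance $\Lambda-1$. Its range has length $w\ge R(\tau^*)=\Lambda-1$.

Let $U$ be a sum of $k$ independent copies of $R$, and let $s^2=k(\Lambda-1)$. Applying $\delta_k(\epsilon)\le\delta$ to the paths of smallest and largest return gives
$$\Pr(U\ge t)\le e^\epsilon\Pr(U\ge t+w)+\delta\qquad\text{for all }t.$$
Put $\ell=\log(\epsilon/(4\delta))\ge2$ and $j=\lfloor\ell/\epsilon\rfloor$, so that $j\ge\ell/(2\epsilon)\ge6\ell$. Cantelli's inequality and $j$ iterations give
$$\tfrac12\le\Pr(U\ge-s)\le e^{j\epsilon}\big(\Pr(U\ge jw-s)+\delta/\epsilon\big).$$
Hence $\Pr(U\ge jw-s)\ge e^{-\ell}/4\ge e^{-2\ell}$.

If $s<jw/2$, Bernstein's inequality yields
$$\frac{j^2w^2/4}{2s^2+jw^2/3}\le2\ell,\qquad\text{so}\qquad2s^2\ge w^2\Big(\frac{j^2}{8\ell}-\frac j3\Big)\ge\frac{w^2j^2}{16\ell}.$$
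The bound $2s^2\ge w^2j^2/(16\ell)$ also holds if $s\ge jw/2$. Therefore $k(\Lambda-1)\ge w^2\ell/(128\epsilon^2)$, which proves the claim. ∎

### C.5 Proof of Theorem 5.2

We use fingerprinting (Bun et al., 2014; Kamath et al., 2022), with an attacker who subtracts the contribution of the other trajectories. Assume $D\ge1$ and put $\rho=m/n$.

Let $T=\sum_i\psi(X_i)$, and let $Y$ be the sum of $\psi$ over the output. Apply Lemma C.1 to each coordinate with $B=\sqrt\Lambda$. It shows that $\mathbb E\|Y\|^2$ and $\mathbb E\langle Y,T\rangle$ are both within $Cn^2\Lambda\sqrt\alpha\,D\le\rho D/3$ of $mD$.

Let $V=Y-\rho\sum_{i\ge2}\psi(X_i)$ and $F=\langle V,\psi(X_1)\rangle$. By symmetry,
$$\mathbb EF=\tfrac1n\mathbb E\langle Y,T\rangle\ge\rho D/2,$$
$$\mathbb E\|V\|^2\le D\big(m-\rho^2(n-1)+\rho\big)\le\rho D(n-m+2).$$

Let $F'=\langle V,\psi(X')\rangle$ for an independent trajectory $X'$. Then $\mathbb EF'=0$ and $\mathbb EF'^2=\mathbb E\|V\|^2$. The law of $V$ given any value of $X_1$ is $(\epsilon,\delta)$-indistinguishable from its marginal law, so $F\approx_{\epsilon,\delta}F'$. Both variables are bounded by $2n\Lambda$. Comparing positive and negative parts gives
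$$\mathbb EF\le\sinh(\epsilon)\,\mathbb E|F'|+4n\Lambda\delta\le2\epsilon\sqrt{\rho D(n-m+2)}+\rho D/4.$$
Combining the two bounds on $\mathbb EF$ proves the theorem. ∎

### C.6 Proof of Proposition 5.3

Fix the initial state and let $\mu$ be uniform. The first action $\pm$ leads with probability $1/2\pm\theta$ to a state of reward one, and otherwise to a state of reward zero. Here $|\theta|\le1/4$, and the first step has no reward.

Each trajectory supplies a sign that is positive with probability $1/2+\theta$. The rest of the trajectory is independent noise. Let $U$ be the sum of the signs. The wrong action loses $2|\theta|$.

The majority rule with fair tie-breaking is Bayes for every uniform prior on $\{\pm\theta\}$. Hence $\mathcal R_n=\max_{\theta\ge0}2\theta e_n(\theta)$, where $e_n$ is its error probability. The central limit theorem gives $\mathcal R_n\ge c/\sqrt n$, while $e_n(\theta)\le e^{-2n\theta^2}$. So a maximizer satisfies $\theta_n\asymp n^{-1/2}$.

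**Upper bound.** We have $e_{2j-1}=e_{2j}$ and
$$e_{2j}-e_{2j+1}=\theta\Pr(\text{tie after }2j\text{ signs})\le\theta j^{-1/2}e^{-4j\theta^2}.$$
Thus $\mathcal R_{n-1}-\mathcal R_n=O(n^{-3/2})$. Now use (2) with $\Lambda=O(1)$.

**Lower bound.** Let $\varphi(u)$ be the probability that a private algorithm's policy plays $+$, given $U=u$. The conditional datasets for $u$ and $u+2$ can be coupled as neighbors, so $|\varphi(u+2)-\varphi(u)|\le\epsilon+\delta\le2\epsilon$.

Let $q_\pm$ be the law of $U$ under $\pm\theta_n$. Under the uniform prior on these two instances, the algorithm's risk exceeds $\mathcal R_n$ by
$$\theta_n\sum_{u>0}\big(q_+(u)-q_-(u)\big)\big(1-\varphi(u)+\varphi(-u)\big).$$
All terms are nonnegative. For $0<u\le1/(4\epsilon)$ with the parity of $n$, the last factor is at least $1/2$. For these $u$, the local central limit theorem and the identity $q_-(u)/q_+(u)=\big(\frac{1-2\theta_n}{1+2\theta_n}\big)^u$ give $q_+(u)-q_-(u)\ge cu\theta_n/\sqrt n$. Summing over $u$ proves the bound. ∎

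## D Assisting technical lemmas

**Lemma D.1 (Leverage).**

(a) *For $t>0$, $\Lambda(tw)=\Lambda(w)/t$. If $w/2\le w'\le2w$, then $\Lambda(w')\le8\Lambda(w)$.*

(b) *A flow $w$ with least positive entry $w_{\min}$ satisfies $1/w_{\min}\le\Lambda(w)\le2H/w_{\min}$.*

(c) *There is a vector $\psi$ of $D$ returns, centered and orthonormal under $\mathbf P$, with $\max_{\tau\in\operatorname{supp}\mathbf P}\|\psi(\tau)\|^2=\Lambda-1$. Together with the constant function, its coordinates span all returns on the support.*

*Proof.* (a) Write each summand as $(w_v-w_e)/(w_ew_v)$. Each of the three factors is a sum of edge weights.

(b) Every supported edge $e_j$ lies on a supported path $e_1,\dots,e_{2H}$. Since $w_{v(e_{i+1})}\ge w_{e_i}$, the term $1/w_o$ plus the first $j$ summands is at least $1/w_{e_j}$. The other summands are nonnegative. For the upper bound, cancel $1/w_o$ and drop the remaining negative terms.

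(c) At each supported non-terminal node $v$, choose an orthonormal basis $(f_{v,i})_i$ of the mean-zero functions of the outgoing edge, under the law $p_e/p_v$. Set $\psi_{v,i}(\tau)=f_{v,i}(e)/\sqrt{p_v}$ if $\tau$ leaves $v$ by $e$, and zero if $\tau$ avoids $v$. The Markov property makes these returns centered and orthonormal. The identity $\sum_if_{v,i}(e)^2=p_v/p_e-1$ gives the norm. The martingale decomposition of a return along the path expresses it in this basis. ∎

The variational formula for $\Lambda$ in Section 2.1 follows from (c) and Cauchy–Schwarz.

**Lemma D.2 (Certified release).** *Suppose a first stage is $(\epsilon_1,\delta_1)$-DP. For every ordered pair of neighbors, suppose the conditional laws of the second stage are $(\epsilon_2,\delta_2)$-indistinguishable, except on a set of first-stage outputs with probability at most $\delta_3$ under the first dataset. Then the composition is $(\epsilon_1+\epsilon_2,\delta_1+\delta_2+\delta_3)$-DP.*

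*Proof.* Let $g$ and $g'$ be the conditional probabilities of an event under the two datasets. Outside the exceptional set, $g\le\min\{1,e^{\epsilon_2}g'\}+\delta_2$. Integrate, and apply first-stage privacy to the $[0,1]$-valued minimum. ∎

**Lemma D.3 (Known privacy results).**

(a) *(Dwork and Roth, 2014.) For $\epsilon_0<1$, adding Gaussian noise of standard deviation greater than $\Delta_2\sqrt{2\log(1.25/\delta_0)}/\epsilon_0$ to a query of $\ell_2$ sensitivity $\Delta_2$ is $(\epsilon_0,\delta_0)$-DP. For any $\epsilon_0>0$, adding Laplace noise of scale $\Delta_1/\epsilon_0$ to a query of $\ell_1$ sensitivity $\Delta_1$ is $\epsilon_0$-DP.*

(b) *(Dwork and Roth, 2014.) Privacy parameters add under adaptive composition. Moreover, for any $\delta'>0$, the adaptive composition of $t$ mechanisms that are $(\epsilon_0,\delta_0)$-DP is*
$$\big(\epsilon_0\sqrt{2t\log(1/\delta')}+t\epsilon_0(e^{\epsilon_0}-1),\ t\delta_0+\delta'\big)\text{-DP}.$$

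(c) *(Balle et al., 2019, Theorem 3.1.) Given $y$ symbols from an alphabet of size $J$, replace each independently by a uniform symbol with probability $\gamma<1$, and shuffle. For $\epsilon_0\le1$ and $\delta_0\le1/2$, this is $(\epsilon_0,\delta_0)$-DP if $\gamma(y-1)\ge27J\log(2/\delta_0)/\epsilon_0^2$.*

(d) *(Balle et al., 2018.) Running an $(\epsilon_0,\delta_0)$-DP mechanism on a uniformly random fraction $f$ of the records is $(\log(1+f(e^{\epsilon_0}-1)),f\delta_0)$-DP.*
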